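\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bm}[1]{\boldsymbol{#1}}

\begin{document}

\title{\LARGE \bf An Elementary Proof of the Stability Condition of Wireless
Networked Control Systems with Scalar Plants under I.I.D. Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ scalar plants that have a common sampling period and receive
their control messages, one period late, over a single unreliable wireless
channel. Only scheduling policies that give each plant i.i.d.\ packet dropouts
are admitted. Deng, Tan and Wong showed that mean-square stabilization is then
possible exactly when a family of linear inequalities holds, one for each
nonempty set of plants. Their proof combines three earlier theorems, which rest
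on a Riccati equation, a largest-deficit-first policy and a Markov decision
process. We give a short, self-contained proof that needs none of these. On the
control side, one quadratic identity gives the critical dropout rate, a
stabilizing controller and the converse. On the network side, the scheduler
comes from an exchange argument that moves the worst-served plants to the front
of the queue.
\end{abstract}

\section{Introduction} \label{sec:introduction}
In a wireless networked control system (WNCS), feedback loops are closed over a
radio channel \cite{hespanha,park}. When several loops use the same channel, a
slot spent on one of them is lost to the others. Whether all loops can be
stabilized is therefore a question about the controllers and the scheduler
together.

Deng, Tan and Wong \cite{dtw} answered this question for scalar plants with a
common sampling period, under scheduling policies with i.i.d.\ dropouts. They
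deduce their main theorem from three substantial results. The authors in
\cite{tan} obtain the largest dropout rate that one loop tolerates from a
delay-dependent algebraic Riccati equation. The authors in \cite{hou09,hou12}
describe the achievable delivery rates by analyzing a largest-deficit-first
policy. That policy does not give i.i.d.\ dropouts, so a second description of
the same rates, through a Markov decision process (MDP) \cite{deng17}, is used
to build the scheduler.

The network part can be shortened by known means. The authors in \cite{hou11}
prove that the expected busy time of a set of flows is submodular. The rate
region is thus a scaled polymatroid, and Edmonds' description of the vertices
\cite{edmonds} shows that mixtures of priority orders suffice; see also the
outline in \cite[Theorem~1]{mangipudi}, and \cite{federgruen,shanthikumar} for
the same method in queueing theory. This is the shortest earlier route that we
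know. It still needs submodularity, the vertex theorem and the Riccati theory.

In this paper, we prove the main theorem of \cite{dtw} from the definitions.
Table~\ref{tab:comparison} compares the two proofs. The theorem is not new, and
our contributions concern its proof:
\begin{itemize}
\item We derive the maximum dropout rate of a scalar loop from a single
identity. It treats both sides of the threshold, including the threshold
itself. The converse covers nonlinear and time-varying controllers.
\item We obtain an i.i.d.\ scheduler directly from the inequalities by one
exchange step. No MDP, submodularity, polyhedral theory or duality is used.
\end{itemize}

Several ingredients are borrowed. The predicted state is that of \cite{tan}. A
Lyapunov function of the same shape as ours appears in the appendix of
\cite{dtw}, with weights taken from the Riccati solution. The point here is
that the fixed weights $1$ and $\bar A_i^2$ work for every dropout rate, even
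when that solution does not exist. Our feedback gain occurs, up to a graph
factor, in the scalar consensus result of \cite{xu}. Randomizing over priority
orders is the idea of the works cited above, and the two properties of orders
that we use are versions of the monotonicity and subset equivalence conditions
of \cite{du}. The exchange step is in the spirit of Fujishige's treatment of
lexicographically optimal bases \cite{fujishige}. No result of these papers is
assumed below.

Sec.~\ref{sec:model} fixes the model and Sec.~\ref{sec:stability} contains the
whole proof. Sec.~\ref{sec:special} notes two consequences and
Sec.~\ref{sec:conclusion} concludes. We write $[N]=\{1,\dots,N\}$ and
$z^+=\max\{z,0\}$.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs}
\label{tab:comparison}
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in \cite{dtw} & This paper \\ \hline
Dropout threshold & Riccati theory \cite{tan} & Identity \eqref{equ:key} \\ \hline
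Rate inequalities & Capacity theorem \cite{hou09,hou12} & Counting, \eqref{equ:wald}--\eqref{equ:budget} \\ \hline
I.i.d.\ scheduler & MDP theory \cite{deng17} & Lemma~\ref{lem:lottery} \\ \hline
\end{tabular}
\end{table}

\section{System Model} \label{sec:model}
We use the model of \cite{dtw}. Time is divided into slots of length $\Delta>0$,
and the slots are grouped into frames $k=1,2,\dots$ of $h$ slots each.

\textbf{Sub-System Dynamics.}
Sub-system $i\in[N]$ has a scalar plant $\dot x^i=A_ix^i+B_iu^i$ with $A_i\ge0$
and $B_i\ne0$. At the start of frame $k$, its controller reads the state $x^i_k$
and issues a packet carrying $u^i_k$. Let $\gamma^i_k=1$ if this packet arrives
within the frame, and $\gamma^i_k=0$ if not. The sampled dynamics are
\begin{equation} \label{equ:dynamics}
x^i_{k+1}=\bar A_ix^i_k+\gamma^i_{k-1}\bar B_iu^i_{k-1},\qquad k\ge1,
\end{equation}
where $\bar A_i=e^{A_ih\Delta}\ge1$ and
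$\bar B_i=\int_0^{h\Delta}e^{A_i\tau}B_i\,d\tau\ne0$. The sub-system is
\emph{stable} if $\E[(x^i_k)^2]\to0$ for all initial values
$x^i_1,u^i_0,\gamma^i_0$.

\textbf{Wireless Channel and Scheduler.}
In each slot the scheduler sends at most one undelivered packet of the current
frame, and it learns the outcome at the end of the slot. A transmission for
sub-system $i$ succeeds with probability $p_i\in(0,1]$, independently of the
past. We realize this in the usual way. In each frame, packet $i$ has its own
sequence of independent coins of bias $p_i$, and its $n$-th transmission reveals
the $n$-th coin. The position $\Theta_i$ of the first success in that sequence
is geometric with mean $1/p_i$. For $\cS\subseteq[N]$, the idle time is
\[
I_{\cS}=\Big(h-\sum_{i\in\cS}\Theta_i\Big)^+ .
\]

\textbf{Design Spaces.}
A \emph{control policy} gives $u^i_k$ as a function of $x^i_1,\dots,x^i_k$ and
$u^i_0,\dots,u^i_{k-1}$. In \cite{dtw} this function is linear in the predicted
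state. Our controller has that form and our converse allows any function, so the
theorem holds for either class. A \emph{scheduling policy} may use past outcomes
and its own randomness. It is called \emph{i.i.d.} if, for each $i$, the
variables $\gamma^i_1,\gamma^i_2,\dots$ are i.i.d.

\section{Stability Analysis} \label{sec:stability}
We treat one control loop in Sec.~\ref{subsec:control} and the channel in
Sec.~\ref{subsec:network}, and join the two in Sec.~\ref{subsec:main}.

\subsection{Maximum Dropout Rate of Control System} \label{subsec:control}
Define
\[
q^i_{\max}=\frac{1}{\bar A_i^4-\bar A_i^2+1}\in(0,1].
\]

\begin{lemma} \label{lem:control}
Let $\gamma^i_1,\gamma^i_2,\dots$ be i.i.d.\ with $P(\gamma^i_k=0)=q$. Some
control policy makes sub-system $i$ stable if and only if $q<q^i_{\max}$.
\end{lemma}
\begin{IEEEproof}
Drop the index $i$, and put $a=\bar A_i$, $v_k=\bar B_iu_k$, $r=1-q$ and
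$d=r+a^2q\ge1$. The predicted state and its error are
\[
y_k=ax_k+rv_{k-1},\qquad e_k=(\gamma_{k-1}-r)v_{k-1}.
\]
By \eqref{equ:dynamics},
\[
x_{k+1}=y_k+e_k,\qquad y_{k+1}=(ay_k+rv_k)+ae_k .
\]
Each of these variables takes finitely many values. For $k\ge2$, the variables
$v_{k-1},y_k,v_k$ are determined by $\gamma_1,\dots,\gamma_{k-2}$, and so are
independent of $\gamma_{k-1}$. Hence
\[
\E[e_ky_k]=\E[e_kv_k]=0,\qquad \E[e_k^2]=rq\,\E[v_{k-1}^2].
\]
If $u_0=0$, this also holds for $k=1$, because $e_1=0$. For these $k$, the
quantity $V_k=\E[y_k^2+a^2e_k^2]$ satisfies
\[
V_{k+1}-V_k=\E\big[(ay_k+rv_k)^2+a^2rq\,v_k^2-y_k^2\big].
\]
Complete the square in $v_k$ and use $a^4q-d=q/q_{\max}-1$ to get
\begin{align}
d\,(V_{k+1}-V_k)={}&r\,\E\big[(d\,v_k+ay_k)^2\big]\nonumber\\
&+\Big(\frac{q}{q_{\max}}-1\Big)\E[y_k^2]. \label{equ:key}
\end{align}

If $q<q_{\max}$, choose $v_k=-ay_k/d$. The first term on the right vanishes.
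Since $V_k\ge0$, summing \eqref{equ:key} over $k\ge2$ gives
$\sum_k\E[y_k^2]<\infty$. Thus $\E[y_k^2]$ and $\E[v_k^2]$ tend to zero, and so
does $\E[x_{k+1}^2]=\E[y_k^2]+rq\,\E[v_{k-1}^2]$.

If $q\ge q_{\max}$, then \eqref{equ:key} shows that $V_k$ is nondecreasing under
every control policy. Start from $x_1=1$ and $u_0=0$. Since $a\ge1$, we have
$a^2\E[x_{k+1}^2]\ge V_k\ge V_1=a^2$ for all $k$, so the sub-system is not
stable.
\end{IEEEproof}

\subsection{Timely Throughput of Network System} \label{subsec:network}
The \emph{timely throughput} of sub-system $i$ under a scheduling policy is
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^{K}P(\gamma^i_k=1).
\]
The \emph{capacity region} $\mathcal{R}(\bm p,h)$ consists of the vectors
$\bm R\in\mathbb{R}^N$ for which some policy, i.i.d.\ or not, gives every $i$ a
timely throughput of at least $R_i$.

Fix any policy and any frame $k$, and let $T_i$ be the number of transmissions
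of packet $i$ in that frame. Each succeeds with probability $p_i$ given the
past, and $\gamma^i_k$ counts the successes. Hence
\begin{equation} \label{equ:wald}
P(\gamma^i_k=1)=p_i\,\E[T_i].
\end{equation}
Moreover, $T_i\le\Theta_i$ and the frame has $h$ slots, so
\begin{equation} \label{equ:budget}
\sum_{i\in\cS}T_i\le\min\Big\{h,\sum_{i\in\cS}\Theta_i\Big\}=h-I_{\cS}.
\end{equation}

To serve the packets in a given \emph{order} means to send, in every slot, the
first undelivered packet in that order. Then
\[
T_i=\min\Big\{\Theta_i,\ \Big(h-\sum_{j\text{ ahead of }i}\Theta_j\Big)^+\Big\},
\]
and we have two immediate properties:
\begin{itemize}
\item (a) $T_i$ does not decrease when the set of packets ahead of $i$ shrinks.
\item (b) Equality holds in \eqref{equ:budget} when $\cS$ occupies the first
$|\cS|$ places.
\end{itemize}
A \emph{lottery} is a policy that draws a fresh order in every frame, from a
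fixed distribution on the $N!$ orders and independently of everything else. It
is an i.i.d.\ policy, since the outcome of a frame depends only on the order and
the coins of that frame. For a lottery, write $t_i=\E[T_i]$.

\begin{lemma} \label{lem:lottery}
Let $\bm w\in\mathbb{R}^N$ satisfy $\sum_{i\in\cS}w_i<h-\E[I_{\cS}]$ for every
nonempty $\cS\subseteq[N]$. Then some lottery has $t_i>w_i$ for all $i$.
\end{lemma}
\begin{IEEEproof}
The lotteries form a compact simplex on which each $t_i$ is linear. Choose one
that maximizes the least surplus $m=\min_i(t_i-w_i)$ and, subject to this, has
the fewest members in $\cS=\{i:t_i-w_i=m\}$. Suppose that $m\le0$.

Form a second lottery, with means $t_i'$, by moving the members of $\cS$ to the
front of the drawn order and keeping their relative order. By (a), $t_i'\ge t_i$
for all $i\in\cS$. By (b),
\[
\sum_{i\in\cS}t_i'=h-\E[I_{\cS}]>\sum_{i\in\cS}w_i\ge\sum_{i\in\cS}t_i,
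\]
so $t_i'>t_i$ for some $i\in\cS$.

Now use the second lottery with a small probability $\epsilon>0$ and the first
one otherwise. The surpluses outside $\cS$ stay above $m$. Inside $\cS$, none
falls and at least one rises. This either increases $m$, or keeps $m$ and
shrinks $\cS$. Both contradict our choice, so $m>0$.
\end{IEEEproof}

\subsection{Stability Condition of the WNCS} \label{subsec:main}
Let $R_i^*=1-q^i_{\max}$ and $\bm R^*=(R_1^*,\dots,R_N^*)$. The following
statement is Theorem~1 of \cite{dtw} together with its explicit form as a system
of inequalities.\footnote{The count $2^N$ in \cite{dtw} includes
$\cS=\emptyset$, which has to be left out once the inequalities are strict.
Also, if $\mathcal{R}(\bm p,h)$ is restricted to nonnegative vectors, its
interior should be taken relative to the nonnegative orthant. This matters only
when some $A_i=0$.}

\begin{theorem} \label{thm:main}
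For the WNCS of Sec.~\ref{sec:model}, the following are equivalent.
\begin{itemize}
\item (i) Some control policy and some i.i.d.\ scheduling policy make all $N$
sub-systems stable.
\item (ii) $\bm R^*$ lies in the interior of $\mathcal{R}(\bm p,h)$.
\item (iii) For every nonempty $\cS\subseteq[N]$,
\begin{equation} \label{equ:condition}
\sum_{i\in\cS}\frac{1-q^i_{\max}}{p_i}+\E[I_{\cS}]<h .
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
\textbf{(i) implies (ii).} Let $q_i$ be the dropout rates of the given policy.
Its timely throughputs are $1-q_i$, so $\mathcal{R}(\bm p,h)$ contains the open
set $\{\bm R:R_i<1-q_i\ \text{for all }i\}$. By Lemma~\ref{lem:control}, this
set contains $\bm R^*$.

\textbf{(ii) implies (iii).} Since $\bm R^*$ is an interior point, some policy
has timely throughputs $R_i>R_i^*$ for all $i$. By \eqref{equ:wald} and
\eqref{equ:budget}, in every frame
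\[
\sum_{i\in\cS}\frac{P(\gamma^i_k=1)}{p_i}\le h-\E[I_{\cS}].
\]
Average over $k$. A sum of lower limits is at most the lower limit of the sum,
so $\sum_{i\in\cS}R_i/p_i\le h-\E[I_{\cS}]$. This gives \eqref{equ:condition}.

\textbf{(iii) implies (i).} Apply Lemma~\ref{lem:lottery} with $w_i=R_i^*/p_i$.
The resulting lottery is an i.i.d.\ policy, and by \eqref{equ:wald} its dropout
rates satisfy $q_i=1-p_it_i<q^i_{\max}$. Lemma~\ref{lem:control} then provides a
stabilizing controller for each sub-system.
\end{IEEEproof}

Written out, the controller used in the last step is
\[
u^i_k=-\frac{\bar A_i\big(\bar A_ix^i_k+(1-q_i)\bar B_iu^i_{k-1}\big)}
{\bar B_i\big(1-q_i+q_i\bar A_i^2\big)} .
\]

\section{Two Special Cases} \label{sec:special}
It is shown in \cite{dtw} that the inequality for $\cS=[N]$ alone decides
stabilizability in two cases. Both follow quickly from Sec.~\ref{sec:stability}.

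\textbf{Perfect-Channel Case.}
If all $p_i=1$, then $h-\E[I_{\cS}]=\min\{h,|\cS|\}$. Since $0\le R_i^*<1$,
condition (iii) reduces to $\sum_{i=1}^NR_i^*<h$, just as in \cite{dtw}.

\textbf{Symmetric-Structure Case.}
Let all $A_i$ be equal and all $p_i$ be equal. By symmetry and (b), the uniform
lottery has $t_i=(h-\E[I_{[N]}])/N$ for every $i$. The inequality
\eqref{equ:condition} for $\cS=[N]$ says precisely that $p_it_i>R_i^*$, so it is
sufficient by \eqref{equ:wald} and Lemma~\ref{lem:control}. It is necessary by
Theorem~\ref{thm:main}. This replaces the induction on a submodular function
used in \cite{dtw}.

\section{Conclusion} \label{sec:conclusion}
We have given a self-contained proof of the stability condition of \cite{dtw}
for scalar plants with a common sampling period under i.i.d.\ scheduling
policies. It consists of the identity \eqref{equ:key}, a count of transmissions
in one frame, and one exchange step. We have not addressed vector plants,
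unequal sampling periods, dropouts that are correlated across frames, or the
cost of computing the lottery for large $N$.

\end{document}
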